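\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\St}{\widetilde S}
\newcommand{\acrit}{\alpha_{\mathrm{crit}}}
\newcommand{\aloc}{\alpha_{\mathrm{loc}}}
\newcommand{\seff}{\sigma_{\mathrm{eff}}}
\newcommand{\psat}{P(\mathrm{SAT})}

\title{\bf A Localization Transition Beyond the Jammed Parisi Ansatz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Above its capacity, the spherical perceptron is satisfiable only with exponentially small probability. Winer and Herderschee calculated the exponent for Gaussian patterns with their jammed Parisi ansatz. We determine how far their answer extends to other data. For every nonnegative margin, and independent identically distributed pattern entries of mean zero and variance one, we prove an exact formula for the exponent. At positive margin it agrees with the ansatz up to a second critical density, strictly above capacity and possibly infinite. If this density is finite, a first-order transition occurs there: the rare solutions acquire a macroscopic coordinate, and the ansatz is exponentially too small at every higher density. Every non-Gaussian law has this transition at some margin. The interval above capacity on which the ansatz holds for all laws at once has width $(\sqrt{2\pi}+o(1))\sigma$ as the margin $\sigma$ decreases to zero. For $\pm1$ patterns, the Gaussian exponent is wrong at large density for every real margin.
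\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A random constraint satisfaction problem usually stops having solutions once the number of constraints per variable passes a threshold. Beyond the threshold one can still ask how rare the satisfiable instances are, and what they look like. The answer has a statistical use. If a model fits a data set that it would almost never fit by chance, then the probability $\psat$ of a chance fit measures the evidence that the data have structure. For this use we need to know how much $\psat$ depends on what we mean by unstructured data.

We study this question for the \emph{spherical perceptron}. Let $X$ be any real random variable with $\E X=0$ and $\E X^2=1$. The patterns $\xi_1,\dots,\xi_M\in\RR^N$ have independent entries distributed as $X$, and $M=\lfloor\alpha N\rfloor$. An instance is satisfiable at margin $\sigma$ if there is an $x\in\RR^N$ with
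\begin{equation}\label{eq:model}
|x|=1,\qquad \xi_\mu\cdot x\ge\sigma\quad\text{for }\mu=1,\dots,M.
\end{equation}
The law of $X$ and the numbers $\alpha,\sigma$ stay fixed as $N\to\infty$. Throughout, $Z$ is an independent standard Gaussian, with density $\phi$ and distribution function $\Phi$. For $\sigma\ge0$, Gardner's threshold \cite{Gardner,ST,StojnicG} is
\[
\acrit=1/\E(\sigma-Z)_+^2 .
\]

Winer and Herderschee \cite{WH} calculated $\psat$ above the threshold for Gaussian $X$, and proposed it as a tool for detecting structure. Their method is a replica calculation with a new form of overlap matrix, the jammed Parisi ansatz (JPA). Its replica symmetric version predicts that $\frac1N\log\psat$ tends to
\begin{equation}\label{eq:JPA}
R_0(\alpha)=\inf_{\gamma>0}\Big\{\frac12\log\Big(1+\frac1\gamma\Big)+\alpha\log\E\,e^{-(\sigma-Z)_+^2/2\gamma}\Big\}
\end{equation}
when $\sigma\ge0$.

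There are good reasons to hope that \eqref{eq:JPA} is universal. Typical values in such problems often depend on only two moments of the data \cite{OT,MS}; a recent example at negative margin is \cite{OpenAI}. At zero margin, the formula of Wendel and Cover \cite{Wendel,Cover} gives exactly the same $\psat$ for all symmetric laws with a density. In random matrix theory, the largest eigenvalue has the same large deviations for $\pm1$ entries as for Gaussian ones \cite{GH}. On the other hand, Cook, Ducatez and Guionnet \cite{CDG} showed that for other sub-Gaussian entries those large deviations can be driven by a localized eigenvector. Their work is the closest to ours in spirit, and we borrow from it the idea of optimizing over the large coordinates of a vector. See also \cite{Kim} on nonuniversality of annealed spin glass complexity. We know of no earlier determination of the exponent of $\psat$ above capacity for non-Gaussian patterns at positive margin.

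The order parameter missing from \eqref{eq:JPA} is the list of coordinates of $x$ that stay of order one. We call it the \emph{profile}. It belongs to
\[
\B=\Big\{z=(z_1,z_2,\dots):\ |z_1|\ge|z_2|\ge\cdots,\quad |z|^2=\sum_iz_i^2\le1\Big\}.
\]
With $X_1,X_2,\dots$ independent copies of $X$, put
\[
\rho=\rho(z)=\sqrt{1-|z|^2},\qquad b_z=\sum_iz_iX_i,\qquad Y_z=b_z+\rho Z,
\]
and define the \emph{localized action} and its infimum by
\begin{equation}\label{eq:action}
S_z(\gamma)=\frac12\log\Big(1+\frac{\rho^2}\gamma\Big)+\alpha\log\E\,e^{-(\sigma-Y_z)_+^2/2\gamma},
\qquad R_z(\alpha)=\inf_{\gamma>0}S_z(\gamma).
\end{equation}
The profile $z=0$ gives back \eqref{eq:JPA}.

\begin{theorem}\label{thm:formula}
For every law of mean zero and variance one, every $\sigma\ge0$ and every $\alpha>0$,
\[
\lim_{N\to\infty}\frac1N\log\psat=R(\alpha):=\max_{z\in\B}R_z(\alpha).
\]
For $\sigma<0$, the upper limit is at most $R(\alpha)$.
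\end{theorem}

For Gaussian $X$ the law of $Y_z$ does not depend on $z$, so $R=R_0$ and the JPA is exact for $\sigma\ge0$. For every other law it is a lower bound at these margins. The next theorem says exactly when that bound is attained.

\begin{theorem}\label{thm:transition}
Fix $\sigma>0$ and a law of mean zero and variance one. There is a density $\aloc\in(\acrit,\infty]$ with the following properties.
\begin{enumerate}
\item[(i)] $R(\alpha)=R_0(\alpha)$ for $\alpha\le\aloc$, and $R(\alpha)>R_0(\alpha)$ for all $\alpha>\aloc$.
\item[(ii)] Condition on satisfiability. If $\acrit<\alpha<\aloc$, then for every $c>0$, with probability tending to one, all solutions have $\|x\|_\infty<c$. If $\alpha>\aloc$, then for some $c>0$, with probability tending to one, all solutions have $\|x\|_\infty>c$.
\item[(iii)] If $\aloc<\infty$, the transition is first order: $R_0$ is differentiable at $\aloc$, and $R(\alpha)\ge R_0(\alpha)+c(\alpha-\aloc)$ just above $\aloc$, for some $c>0$.
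\item[(iv)] $\aloc<\infty$ if and only if some unit vector $x$, in some finite dimension, has $P(\sum_ix_iX_i\ge\sigma)>\Phi(-\sigma)$.
\end{enumerate}
The Gaussian is the only law for which $\aloc=\infty$ at every $\sigma>0$.
\end{theorem}

Let $\alpha_*(\sigma)$ be the infimum of $\aloc$ over all laws of mean zero and variance one. This is the largest density up to which the JPA can be used without knowing the law.

\begin{theorem}\label{thm:window}
For every $\sigma>0$ we have $\acrit<\alpha_*<\infty$. As $\sigma\downarrow0$,
\[
\alpha_*-\acrit=(\sqrt{2\pi}+o(1))\,\sigma .
\]
\end{theorem}

The binary patterns of Gardner's original model are already nonuniversal, in contrast with the eigenvalue problem of \cite{GH}.

\begin{theorem}\label{thm:binary}
Let $X=\pm1$ with equal probability.
\begin{enumerate}
\item[(i)] For every real $\sigma$ and all sufficiently large $\alpha$, $\psat$ is exponentially larger than it is for Gaussian patterns.
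\item[(ii)] For $0<\sigma<1$, as $\alpha\to\infty$,
\[
R(\alpha)=-\alpha\log2+\log\frac{1+\sigma}{2\sqrt\sigma}+o(1).
\]
\end{enumerate}
\end{theorem}

Section \ref{sec:gauss} treats Gaussian patterns, but lets each constraint have its own margin. Section \ref{sec:local} reduces general patterns to that problem and proves Theorem \ref{thm:formula}. Section \ref{sec:transition} studies the transition, and Section \ref{sec:binary} applies the formula to binary patterns. The estimates for Theorem \ref{thm:window} are in Appendix \ref{app:window}. No step uses replicas.

\section{The Jammed Parisi Ansatz with Random Margins}\label{sec:gauss}

Once the large coordinates of $x$ are fixed, they shift each constraint by a random amount. The goal of this section is to solve the Gaussian problem with such shifts. Here $G$ is an $M\times n$ matrix of independent standard Gaussians.

\subsection{The action}\label{sec:gaction}

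A constraint with margin $a$ enters the JPA through the weight
\begin{equation}\label{eq:psi}
\psi_\gamma(a)=\E\,e^{-(a-Z)_+^2/2\gamma}=\Phi(-a)+\beta\,e^{-a^2/2(1+\gamma)}\Phi(\beta a),
\qquad\beta=\sqrt{\frac{\gamma}{1+\gamma}}.
\end{equation}
It increases with $\gamma$, and decreases strictly from $1$ to $0$ as a function of $a$. For a random margin $a$, set
\[
\St_a(\gamma)=\frac12\log\Big(1+\frac1\gamma\Big)+\alpha\log\E\,\psi_\gamma(a).
\]
This is the localized action in other units: if $\rho>0$, then
\begin{equation}\label{eq:rescale}
S_z(\rho^2\gamma)=\St_{a_z}(\gamma),\qquad a_z=(\sigma-b_z)/\rho .
\end{equation}

We will need the shape of the action for a constant margin $\sigma\ge0$. With $I_j=\int_0^\infty y^je^{\sigma\beta y-y^2/2}dy$, differentiation gives
\[
2\gamma(1+\gamma)S_0'(\gamma)=\alpha\,\frac{I_2}{I_0}\cdot\frac{\phi(\sigma)\beta I_0}{\Phi(-\sigma)+\phi(\sigma)\beta I_0}-1 .
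\]
The first fraction is nondecreasing in $\beta$ and the second is strictly increasing. Their product runs from $0$ to $1/\acrit$, and $S_0(\infty)=0$. Hence $R_0=0$ for $\alpha\le\acrit$. For $\alpha>\acrit$, the action decreases to a unique minimum at a point $\gamma_0(\alpha)$ and then increases. In that range $R_0$ is negative and differentiable, and $\gamma_0$ is continuous. As $\alpha\downarrow\acrit$ we have $\gamma_0\to\infty$ and $R_0\to0$.

For every real $\sigma$, taking $\gamma$ small in \eqref{eq:JPA} shows that
\begin{equation}\label{eq:slope}
\lim_{\alpha\to\infty}R_0(\alpha)/\alpha=\log\Phi(-\sigma).
\end{equation}

\subsection{The action as an upper bound}

Following Stojnic \cite{StojnicN} (see also \cite{MZZ}), we apply Gordon's inequality to an exponential moment. A concavity argument puts the result in exactly the JPA form.

\begin{lemma}\label{lem:gupper}
For all $a\in[-\infty,\infty)^M$ and $\gamma>0$,
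\[
P\big(\exists y:\ |y|=1,\ Gy\ge a\big)\le3\sqrt n\,\Big(1+\frac1\gamma\Big)^{n/2}\prod_\mu\psi_\gamma(a_\mu).
\]
\end{lemma}

\begin{proof}
Call the probability $P$, and put
\[
d(v)=|(a-v)_+|=\min_{v'\ge a}\max_{|u|=1}u\cdot(v-v').
\]
Let $g\in\RR^M$ and $g'\in\RR^n$ be independent standard Gaussian vectors. On pairs of unit vectors, the covariance of the process $u\cdot Gy+Z$ exceeds that of $u\cdot g+y\cdot g'$ by $(1-u\cdot u')(1-y\cdot y')$. This is nonnegative, and zero when $y=y'$. Gordon's min--max inequality \cite{Gordon} therefore says that $\min_yd(Gy)+Z$ stochastically dominates $d(g)-|g'|$. For $s>0$ we obtain
\begin{equation}\label{eq:gordon}
P\,e^{s^2/2}\le\E e^{-sd(g)}\;\E e^{s|g'|}.
\end{equation}

The function $d(g)^2/t$ is jointly convex in $g$ and $t>0$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so
\[
B(t)=\log\E e^{-d(g)^2/2t}=\sum_\mu\log\psi_t(a_\mu)
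\]
is concave. It is also nondecreasing. Choose $s^2=2B'(\gamma)+2/\gamma$. Writing $e^{-sd}$ as a mixture of Gaussians and bounding $B$ by its tangent at $\gamma$ gives
\[
\E e^{-sd(g)}=\int_0^\infty e^{B(t)-s^2t/2}\frac{s\,dt}{\sqrt{2\pi t}}\le s\sqrt{\gamma/2}\;e^{B(\gamma)+1-\gamma s^2/2}.
\]
Next let $\gamma_1=\gamma n/(n+1)$. From $2s|g'|\le(1+\gamma_1)s^2+|g'|^2/(1+\gamma_1)$ we get
\[
\E e^{s|g'|}\le e^{(1+\gamma_1)s^2/2}(1+1/\gamma_1)^{n/2}\le e^{(1+\gamma_1)s^2/2}\sqrt e\,(1+1/\gamma)^{n/2}.
\]
Insert both bounds in \eqref{eq:gordon}. With $v=s\sqrt{\gamma/2}$, the prefactor is $e^{3/2}ve^{-v^2/(n+1)}\le e\sqrt{(n+1)/2}\le3\sqrt n$.
\end{proof}

\subsection{The action as a lower bound}

Random margins can have either sign, so a matching lower bound needs a hypothesis. Let $a$ be a random variable with $\E a^2<\infty$. Write $f=(a-h)_+$ and define the tilted law
\begin{equation}\label{eq:nu}
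\nu(da,dh)=\frac{e^{-f^2/2\gamma}}{\E\psi_\gamma(a)}\,P(da)\,\phi(h)\,dh .
\end{equation}
As the proof will show, the hypothesis below says that fewer constraints are tight than there are variables.

\begin{lemma}\label{lem:glower}
Suppose that $\St_a'(\gamma)=0$ and $\E_\nu[af]>0$. Let $a_1,\dots,a_M$ be independent copies of $a$, independent of $G$, and let $n/N\to1$. For all $\eta,\delta>0$, with probability at least $e^{N\St_a(\gamma)-o(N)}$ there is a $y$ such that
\[
(Gy)_\mu\ge a_\mu\ \text{ for all }\mu,\qquad\big||y|-1\big|\le\eta,\qquad\|y\|_\infty\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\kappa=\alpha\,\nu(f>0)$. Stationarity gives the first identity below, and integration by parts in $h$ gives the second:
\begin{equation}\label{eq:identities}
\alpha\E_\nu f^2=\frac\gamma{1+\gamma},\qquad
\kappa=\alpha\E_\nu\Big[f\Big(\frac f\gamma-h\Big)\Big]=1-\alpha\E_\nu[af].
\end{equation}
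Thus $0<\kappa<1$. We take for $y$ the point of smallest norm in the polyhedron of solutions. Given its norm, its direction is uniform, so the condition on $\|y\|_\infty$ costs a factor $1-o(1)$.

Fix the margins and a set $I$ of $k$ rows, with $1\le k\le n$ and $a_I\ne0$. Put
\[
W=G_IG_I^{\mathsf T},\quad\lambda=W^{-1}a_I,\quad y=G_I^{\mathsf T}\lambda,\quad r^2=|y|^2=a_I\cdot\lambda,\quad w=r^2/|\lambda|^2 .
\]
Suppose that $\lambda>0$ coordinatewise and $(Gy)_\mu>a_\mu$ for $\mu\notin I$. Then $y$ satisfies the optimality conditions for the point of smallest norm, and $I$ is its set of tight constraints. That point is unique, so these events are disjoint for different $I$. Given $G_I$, the conditions outside $I$ have probability $\prod_{\mu\notin I}\Phi(-a_\mu/r)$.

On the half-space $a_I\cdot\lambda>0$, the vector $\lambda$ has density
\begin{equation}\label{eq:density}
\frac{\sqrt{2\pi}\,w^{(n+1)/2}}{2^{n/2}\Gamma(n/2)}\cdot\frac{(n-1)!}{(n-k)!}\cdot\prod_{\mu\in I}\frac{\phi(a_\mu/r)}r .
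\end{equation}
To see this, change variables by $a_I=W\lambda$. For almost every $a_I$, the required density equals the density of $W\lambda$ at $a_I$ times $\E[\det W\mid W\lambda=a_I]$. Rotate $\lambda$ onto the first axis. Then $W_{11}$ is $\chi^2_n$, and the rest of the first column is conditionally $N(0,W_{11}\mathrm{Id})$. The ratio $\det W/W_{11}$ is independent of that column, with mean $(n-1)!/(n-k)!$ \cite[Section 3.2]{Muirhead}. The condition $W\lambda=a_I$ sets $W_{11}=w$, and the part of $a_I$ orthogonal to $\lambda$ has squared length $|a_I|^2-r^2w$. Multiplying these factors gives \eqref{eq:density}. Rotation and scaling extend it to every $a_I\ne0$.

We now sum over $I$, integrate over $\lambda$, and average over the margins. Parametrize $(I,\lambda)$ by $h\in\RR^M$ through
\[
I=\{\mu:h_\mu<a_\mu\},\qquad\lambda_\mu=\frac{f_\mu}{(1-\kappa)N},
\]
and use $\Phi(-a_\mu)=\int_{a_\mu}^\infty\phi(h_\mu)dh_\mu$ outside $I$. The probability that the smallest solution has norm within $\eta$ of $1$ is then at least the $\nu^{\otimes M}$ expectation of $F_1F_2F_3F_4$ on the event $\{1\le k\le n,\ a_I\cdot\lambda>0,\ |r-1|\le\eta\}$, where
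\begin{align*}
F_1&=\frac{\sqrt{2\pi}\,w^{(n+1)/2}}{2^{n/2}\Gamma(n/2)},&
F_2&=\frac{(n-1)!}{(n-k)!\,((1-\kappa)N)^k},\\
F_3&=\big(\E\psi_\gamma(a)\big)^M\prod_\mu e^{(1+1/\gamma)f_\mu^2/2-a_\mu f_\mu},&
F_4&=\prod_{\mu\in I}\frac{\phi(a_\mu/r)}{r\phi(a_\mu)}\prod_{\mu\notin I}\frac{\Phi(-a_\mu/r)}{\Phi(-a_\mu)} .
\end{align*}
By \eqref{eq:identities} and the law of large numbers, $k/N\to\kappa$, $r\to1$ and $w/N\to(1-\kappa)^2(1+1/\gamma)$ in $\nu^{\otimes M}$ probability. In the same sense, $|\log F_4|\le C|r-1|\sum_\mu(1+a_\mu^2)=o(N)$, and
\begin{align*}
N^{-1}\log F_1&\to\tfrac12+\log(1-\kappa)+\tfrac12\log(1+1/\gamma),\\
N^{-1}\log F_2&\to-\kappa-\log(1-\kappa),\\
N^{-1}\log F_3&\to\alpha\log\E\psi_\gamma(a)+\kappa-\tfrac12 .
\end{align*}
These limits add up to $\St_a(\gamma)$.
\end{proof}

\section{The Localized Action}\label{sec:local}

We now return to general patterns. We show that the small coordinates of $x$ cannot tell them from Gaussian ones, even on exponentially rare events. The large coordinates supply the random margins.

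\subsection{The space of profiles}\label{sec:profiles}

Give $\B$ the topology of coordinatewise convergence. It is compact, and $|z_i|\le i^{-1/2}$ on it. Let $z^{(k)}$ be the truncation of $z$ to its first $k$ coordinates. Set
\[
\omega(\delta)=\delta+\E\big[X^2\min(1,\delta|X|)\big],
\]
which tends to zero with $\delta$. Lindeberg's replacement of one summand at a time gives
\begin{equation}\label{eq:lindeberg}
\Big|\E\varphi\Big(\sum_iy_iX_i\Big)-\E\varphi(|y|Z)\Big|\le C\big(\|\varphi''\|_\infty+\|\varphi'''\|_\infty\big)\,|y|^2\,\omega(\|y\|_\infty).
\end{equation}
So the law of $Y_{z^{(k)}}$ tends weakly to that of $Y_z$, uniformly on $\B$, and the law of $Y_z$ is continuous in $z$. Since $\rho$ is upper semicontinuous, so is $R_z(\alpha)$, jointly in $z$ and $\alpha$. In particular the maximum in Theorem \ref{thm:formula} exists. Letting $\gamma\to\infty$ shows that $R_z\le0$. Also
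\begin{equation}\label{eq:onepoint}
R_z\ge\alpha\log P(Y_z\ge\sigma),\qquad\text{with equality if }\rho=0 .
\end{equation}

For every $z\in\B$ there are unit vectors $x_N\in\RR^N$ with
\begin{equation}\label{eq:approx}
P(\xi_1\cdot x_N\ge\sigma)\to P(Y_z\ge\sigma).
\end{equation}
If $\rho=0$ and $z$ has finite support, take $x_N=z$. Otherwise keep $\lfloor\sqrt N\rfloor$ coordinates of $z$ and spread the remaining norm evenly. Then $\xi_1\cdot x_N\to Y_z$ in law, and $Y_z$ has no atoms. For $\rho=0$ the last fact is L\'evy's theorem \cite{Levy}: a convergent series of independent variables has no atoms if the product of the largest point masses of its terms is zero.

Finally, suppose that $\sigma>0$ and $\alpha>\acrit$. By Jensen's inequality,
\[
\lim_{\gamma\to\infty}2\gamma S_z(\gamma)=\rho^2-\alpha\E(\sigma-Y_z)_+^2\le\rho^2-\alpha\E(\sigma-\rho Z)_+^2<0,
\]
so $R_z<0$ for every $z$. When $\rho>0$, the two bounds
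\[
\St_a(\gamma)\ge-\frac\alpha{2\gamma}\E(a-Z)_+^2,\qquad\St_a(\gamma)\ge\frac12\log\frac1\gamma+\alpha\log P(Z\ge a)
\]
confine the minimizers of $\St_{a_z}$ to a compact interval in $(0,\infty)$. This holds locally uniformly as we vary $\alpha$ or rescale $z$. The envelope theorem therefore applies: a one-sided derivative of $R_z$ in either parameter equals the partial derivative of $\St_{a_z}(\gamma)$ at one of its minimizers.

\subsection{Small coordinates see Gaussian patterns}

Let
\[
T(\rho,\eta,\delta)=\big\{y\in\RR^n:\ \big||y|-\rho\big|\le\eta,\ \|y\|_\infty\le\delta\big\}.
\]
The next lemma applies Lindeberg's method \cite{Chatterjee} to a small power of a partition function. We discretize by random rounding, as in \cite{Livshyts}. This avoids any bound on operator norms, which is why two moments suffice.

\begin{lemma}\label{lem:inv}
Let $A,A'$ be $M\times n$ matrices with independent entries, distributed as $X$ in one matrix and as $Z$ in the other, in either order. For $\eta\in(0,1)$ and $L>0$ there is a $\delta_0>0$ such that the following holds for each $\delta\in(0,\delta_0]$ and all large $N$. For all $n\le N$, $\rho\in[0,1]$ and $b\in\RR^M$,
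\[
P\big(\exists y\in T(\rho,\eta,\delta):\ b_\mu+(Ay)_\mu\ge\sigma\text{ for all }\mu\big)\le e^{\eta N}P(\mathcal E')+e^{-LN}.
\]
Here $\mathcal E'$ is the event that some $y\in T(\rho,2\eta,2\delta)$ has $b_\mu+(A'y)_\mu\ge\sigma-\eta$ for all but at most $\eta N$ values of $\mu$.
\end{lemma}

\begin{proof}
Choose a smooth $\chi:\RR\to[0,1]$ equal to $1$ below $\sigma-\eta$ and to $0$ above $\sigma-\eta/2$. Put $H_A(y)=\sum_\mu\chi(b_\mu+(Ay)_\mu)$. Set $\Lambda=(L+2)/\eta$ and $\zeta=\eta/(8\Lambda)$, and choose $0<\epsilon\le\eta$ with $2\alpha\epsilon^2/\eta^2\le\zeta$. Let
\[
\mathcal N=T(\rho,2\eta,2\delta)\cap(\epsilon/\sqrt N)\mathbb Z^n .
\]
A volume bound gives $|\mathcal N|\le(C/\epsilon)^N$. Fix $m\in(0,1)$, independently of $\delta$ and $N$, such that $|\mathcal N|^m\le e^{\eta N/4}$. Define
\[
V(A)=\Big(\sum_{y\in\mathcal N}e^{-\Lambda H_A(y)/m}\Big)^m .
\]
It lies between $e^{-\Lambda\min_{\mathcal N}H_A}$ and $e^{\eta N/4}e^{-\Lambda\min_{\mathcal N}H_A}$. Outside $\mathcal E'$ we have $\min_{\mathcal N}H_{A'}\ge\eta N$, so
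\begin{equation}\label{eq:V1}
\E V(A')\le e^{\eta N/4}\big(P(\mathcal E')+e^{-(L+2)N}\big).
\end{equation}

A row of $A$ has squared norm above $2N$ with probability $o(1)$. The rows are independent, so outside an event of probability $e^{-(L+1)N}$ there are at most $\zeta N$ such rows. Suppose in addition that $y\in T(\rho,\eta,\delta)$ satisfies all the constraints. Round its coordinates independently, without bias, to neighboring multiples of $\epsilon/\sqrt N$. The result $y'$ lies in $\mathcal N$. By Chebyshev's inequality, each of the other rows has $|(A(y'-y))_\mu|>\eta/2$ with probability at most $2\epsilon^2/\eta^2$. Some rounding therefore has $H_A(y')\le2\zeta N$. The probability in the lemma is thus at most
\begin{equation}\label{eq:V2}
e^{\eta N/4}\,\E V(A)+e^{-(L+1)N}.
\end{equation}

It remains to compare $\E V(A)$ with $\E V(A')$; we may assume that $\mathcal N$ is nonempty. Regard $V$ as a function of the single entry $t$ in position $(\mu,i)$. Write $\langle\cdot\rangle$ for the average on $\mathcal N$ with weights $e^{-\Lambda H/m}$, and put $Q_i=V\langle y_i^2\rangle$. Differentiation and H\"older's inequality give
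\[
|V''(t)|\le CQ_i(t),\qquad|V'''(t)|\le C\delta\,Q_i(t),
\]
where $C$ depends only on $\chi,\Lambda,m$. Since $0\le\chi\le1$, any change of $t$ multiplies each weight by a factor between $e^{-\Lambda/m}$ and $e^{\Lambda/m}$. Hence $\sup_tQ_i\le C\inf_tQ_i$. Taylor expansion at $t=0$ and the matching of two moments now give
\[
|\E V(X)-\E V(Z)|\le C\omega(\delta)\inf_tQ_i(t),
\]
with the other entries held fixed.

Let each entry of $A_s$ independently have the law of $X$ with probability $s$, and that of $Z$ otherwise. The derivative of $\E V(A_s)$ is the sum over entries of the expected differences just bounded. Since $\sum_iy_i^2\le9$ on $\mathcal N$,
\[
\Big|\frac d{ds}\E V(A_s)\Big|\le9CM\omega(\delta)\,\E V(A_s).
\]
For small $\delta_0$ this gives $\E V(A)\le e^{\eta N/4}\E V(A')$. Combine this with \eqref{eq:V1} and \eqref{eq:V2}.
\end{proof}

\subsection{The upper bound}

Say that $x\in\RR^N$ has a profile in $F\subset\B$ if some reordering of its coordinates, followed by zeros, belongs to $F$.

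\begin{proposition}\label{prop:upper}
For every real $\sigma$ and every nonempty closed $F\subset\B$,
\[
\limsup_{N\to\infty}\frac1N\log P(\text{some solution has a profile in }F)\le\max_{z\in F}R_z .
\]
\end{proposition}

\begin{proof}
Fix $z\in\B$ and $\gamma>0$. By compactness, it suffices to find neighborhoods of $z$ for which the exponent exceeds $S_z(\gamma)$ by an arbitrarily small amount.

Take $L>|S_z(\gamma)|+1$ and a small $\eta$, and let $\delta_0$ be given by Lemma \ref{lem:inv}. Take $k\ge\max(\delta_0^{-2},\eta^{-1})$ large, and use the neighborhood of profiles whose first $k$ coordinates are within Euclidean distance $1/k$ of $z^{(k)}$. At the cost of a factor $N^k$, a solution with such a profile has the form $x=(u,y)$, with $|u-z^{(k)}|\le1/k$ and $y\in T(\rho,\eta,\delta_0)$. The first $k$ coordinates contribute at most
\[
b_\mu=\sum_{i\le k}z_i\xi_{\mu i}+\frac1k\Big(\sum_{i\le k}\xi_{\mu i}^2\Big)^{1/2}
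\]
to constraint $\mu$. Condition on these numbers and apply Lemma \ref{lem:inv} to the other $n=N-k$ columns, with $A'=G$.

To bound $P(\mathcal E')$, define the independent margins
\[
a_\mu=\inf\big\{(\sigma-2\eta-b_\mu)/r:\ r>0,\ |r-\rho|\le2\eta\big\}.
\]
On $\mathcal E'$, the unit vector $\hat y=y/|y|$ satisfies $(G\hat y)_\mu\ge a_\mu$ outside a set of $j=\lfloor\eta N\rfloor$ rows. (If $y=0$, these margins are $-\infty$ and any unit vector will do.) Put $\bar\rho=\rho+2\eta$. Lemma \ref{lem:gupper} with parameter $\gamma/\bar\rho^2$, averaged over the margins, gives
\[
P(\mathcal E')\le3\sqrt N\binom Mj\Big(1+\frac{\bar\rho^2}\gamma\Big)^{N/2}\Big(\E\,e^{-(\bar\rho a_1-\bar\rho Z)_+^2/2\gamma}\Big)^{M-j}.
\]
As $\eta\to0$ we have $k\to\infty$ and $b_1\to b_z$ in law. Whether or not $\rho=0$, it follows that $(\bar\rho a_1-\bar\rho Z)_+\to(\sigma-Y_z)_+$ in law. The exponent of the right side therefore tends to $S_z(\gamma)$.
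\end{proof}

\subsection{The lower bound}

For a general profile, the hypothesis of Lemma \ref{lem:glower} may fail. The main point of this subsection is that it holds for an optimal one.

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Proposition \ref{prop:upper} with $F=\B$ is the upper bound. For the lower bound we display the margin, writing $R[\sigma]$ and $R_z[\sigma]$. Let $J[\sigma]$ be the lower limit of $\frac1N\log\psat$. By \eqref{eq:onepoint} and \eqref{eq:approx}, testing a single vector gives
\begin{equation}\label{eq:rhozero}
J[\sigma]\ge R_z[\sigma]\qquad\text{whenever }\rho(z)=0 .
\end{equation}
We first prove that
\begin{equation}\label{eq:slack}
J[\sigma']\ge R[\sigma]\qquad\text{for }0\le\sigma'<\sigma .
\end{equation}
It is enough to treat $\alpha>\acrit(\sigma)$. Indeed, $J$ is nonincreasing in $\alpha$, and $0\ge R\ge R_0\to0$ as $\alpha\downarrow\acrit$. Let $z$ be a maximizer. By \eqref{eq:rhozero} we may assume that $\rho>0$.

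\emph{The sign condition.} The profile $tz$ lies in $\B$ for $t$ near $1$. Its margin is $a_{tz}=(\sigma-tb_z)/\sqrt{1-t^2|z|^2}$, and with $a=a_z$ we have
\[
\partial_ta_{tz}\big|_{t=1}=\frac{a-\sigma\rho}{\rho^2},\qquad
\partial_t\St_{a_{tz}}(\gamma)\big|_{t=1}=-\frac\alpha{\gamma\rho^2}\,\E_\nu\big[(a-\sigma\rho)f\big].
\]
The right derivative of $R_{tz}$ at $t=1$ is at most zero. By the envelope theorem, some minimizer $\gamma$ of $\St_a$ has
\[
\E_\nu[af]\ge\sigma\rho\,\E_\nu f>0 .
\]
So Lemma \ref{lem:glower} applies at this $\gamma$, where $\St_a(\gamma)=R$.

\emph{Changing the patterns.} Let $k=\lfloor\sqrt N\rfloor$ and $n=N-k$. Build independent copies $b_\mu$ of $b_z$, using $\xi_{\mu1},\dots,\xi_{\mu k}$ for the first $k$ terms and auxiliary independent variables for the rest. Fix a small $\eta$, then $L>|R|+2$, then a small $\delta\le\delta_0$. By Lemma \ref{lem:glower}, with probability at least $e^{NR-o(N)}$ some $y\in T(\rho,\eta,\delta)$ has $b_\mu+(Gy)_\mu\ge\sigma$ for all $\mu$. Apply Lemma \ref{lem:inv} conditionally on $b$, with $A=G$ and with $A'$ the last $n$ columns of the patterns.

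The auxiliary part of $b_\mu$ exceeds $\eta$ with probability $o(1)$. The chance that this happens in more than $\eta N$ rows is smaller than any exponential. So with probability at least $e^{N(R-2\eta)}$, some vector
\[
x=(z^{(k)},y),\qquad y\in T(\rho,2\eta,2\delta),
\]
has $\xi_\mu\cdot x\ge\sigma-2\eta$ in all but $j=\lfloor2\eta N\rfloor$ rows.

\emph{Repairing the exceptions.} By symmetry, at the cost of a factor $\binom Mj$ we may require such an $x$ to satisfy the first $M-j$ constraints. That event does not involve the last $j$ rows. By \eqref{eq:lindeberg}, if $\eta$ and $\delta$ are small and $N$ is large, then every $x$ of the above form has
\[
P(\xi_M\cdot x\ge\sigma)\ge p:=\tfrac12P(Y_z>\sigma)>0 .
\]
Hence, with probability at least $e^{N(R-2\eta)}p^j/\binom Mj$, some such $x$ has $\xi_\mu\cdot x\ge\sigma-2\eta$ in every row. Since $0<|x|\le1+2\eta$, the vector $x/|x|$ is a solution at margin $(\sigma-2\eta)/(1+2\eta)$. Letting $\eta\to0$ proves \eqref{eq:slack}.

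\emph{Removing the slack.} Let $\sigma\ge0$ and let $z$ maximize $R_z[\sigma]$. If $\rho=0$, use \eqref{eq:rhozero}. If $\rho>0$, the expectation in \eqref{eq:action} is locally bounded below and $\rho^{-1}$-Lipschitz as a function of the margin, uniformly in $\gamma$. So $R_z[\cdot]$ is continuous, and \eqref{eq:slack} gives $J[\sigma]\ge\lim_{s\downarrow\sigma}R_z[s]=R[\sigma]$.
\end{proof}

Ref.~\cite{WH} uses strict inequalities in \eqref{eq:model}. The last step gives the same limit in that case, provided that some maximizer has $P(Y_z=\sigma)=0$. This covers every law without atoms. It also covers binary patterns with $0<\sigma<1$, where $(1,0,0,\dots)$ is optimal among the profiles with $\rho=0$.

\section{The Localization Transition}\label{sec:transition}

The formula for $R$ involves infinitely many variables, and one might fear that localized and delocalized phases alternate. They do not, because of a monotonicity property of the weight $\psi_\gamma$.

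\subsection{The effective margin}

For a random margin $a$, define $\seff(\gamma)$ by $\psi_\gamma(\seff(\gamma))=\E\psi_\gamma(a)$. Then $\St_a(\gamma)-S_0(\gamma)$ has the sign of $\sigma-\seff(\gamma)$.

\begin{lemma}\label{lem:eff}
If $a$ is not constant, then $\seff'(\gamma)>0$ for all $\gamma>0$.
\end{lemma}

\begin{proof}
For real $t$, put
\begin{equation}\label{eq:p}
p_\gamma(t)=-\partial_t\psi_\gamma(t)=\int_0^\infty\frac f\gamma\,e^{-f^2/2\gamma}\phi(t-f)\,df .
\end{equation}
Fix $\gamma$ and view $\partial_\gamma\psi_\gamma(t)$ as a function of $\psi_\gamma(t)$. Its slope is
\[
\partial_\gamma\log p_\gamma(t)=-\frac1\gamma+\frac{\langle f^2\rangle_t}{2\gamma^2},
\]
where the average has density proportional to $fe^{tf-(1+1/\gamma)f^2/2}$ on $f>0$. This slope is strictly increasing in $t$, hence strictly decreasing in $\psi_\gamma(t)$. The function is therefore strictly concave, and Jensen's inequality gives $\E\,\partial_\gamma\psi_\gamma(a)<(\partial_\gamma\psi_\gamma)(\seff)$. Differentiating the definition of $\seff$ shows that the right side minus the left side is $p_\gamma(\seff)\,\seff'$.
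\end{proof}

\begin{lemma}\label{lem:cross}
Let $\sigma>0$, $\alpha>\acrit$ and $z\ne0$. If $R_z(\alpha)=R_0(\alpha)$, then both one-sided derivatives of $R_z-R_0$ at $\alpha$ are positive. Consequently, $R_z(\alpha)\ge R_0(\alpha)$ implies $R_z>R_0$ on all of $(\alpha,\infty)$.
\end{lemma}

\begin{proof}
We have $\alpha R_0'=R_0-\frac12\log(1+1/\gamma_0)$. If $\rho=0$, then $\alpha R_z'=R_z=R_0$, which is larger.

If $\rho>0$, each one-sided derivative satisfies $\alpha R_z'=R_0-\frac12\log(1+1/\gamma_1)$ for some minimizer $\gamma_1$ of $\St_{a_z}$. We must show that $\gamma_1>\gamma_0$. The two minima are equal, so $\St_{a_z}(\gamma_0)\ge S_0(\gamma_0)$ and $\St_{a_z}(\gamma_1)\le S_0(\gamma_1)$. In other words,
\[
\seff(\gamma_0)\le\sigma\le\seff(\gamma_1).
\]
Lemma \ref{lem:eff} gives $\gamma_1\ge\gamma_0$. If they were equal, the two actions would have the same value and the same derivative there. This would force $\seff'(\gamma_0)=0$, which is impossible.

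The last assertion follows because the continuous function $R_z-R_0$ can pass through zero only upward.
\end{proof}

\subsection{The two phases}

\begin{proof}[Proof of Theorem \ref{thm:transition}]
Define $\aloc=\inf\{\alpha:R(\alpha)>R_0(\alpha)\}$. The direct estimate in Appendix \ref{app:positive} shows that $\aloc>\acrit$.

(i) Lemma \ref{lem:cross} gives $R>R_0$ above $\aloc$. Equality holds below $\aloc$ by definition. It holds at $\aloc$ because each $R_z$ is either identically $-\infty$ or finite and concave, hence continuous.

(ii) For $\acrit<\alpha<\aloc$, Lemma \ref{lem:cross} shows that $z=0$ is the only maximizer. So the maximum of $R_z$ on the closed set $\{|z_1|\ge c\}$ is less than $R$. For $\alpha>\aloc$ we have $R_0<R$. By upper semicontinuity, the maximum on $\{|z_1|\le c\}$ is then less than $R$ for small $c$. In each case, divide the bound of Proposition \ref{prop:upper} by $\psat=e^{NR+o(N)}$.

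(iii) We first show that small profiles never help. Let $\alpha$ range over a compact subset of $(\acrit,\infty)$ and take $\gamma=\gamma_0(\alpha)$. Passing from $0$ to $z$ lowers the first term of \eqref{eq:action} by at least $|z|^2/(2+2\gamma_0)$.

If $|z|^2\le1/2$, apply \eqref{eq:lindeberg} to $\varphi(t)=\E e^{-(\sigma-t-\rho Z)_+^2/2\gamma_0}$, whose first three derivatives are uniformly bounded. The second term of \eqref{eq:action} changes by at most $C|z|^2\omega(|z_1|)$. If $|z|^2>1/2$, that change still tends to zero with $|z_1|$, by continuity of the law of $Y_z$. So there is a $c>0$ such that $R_z\le R_0$ whenever $|z_1|\le c$.

Now take densities decreasing to $\aloc$ and a convergent sequence of their maximizers. The limit $z$ has $|z_1|\ge c$. By upper semicontinuity and (i), $R_z(\aloc)=R_0(\aloc)$. Lemma \ref{lem:cross} and $R\ge R_z$ give the claim.

(iv) If such a unit vector exists, \eqref{eq:onepoint} and \eqref{eq:slope} give $R>R_0$ for large $\alpha$. If none exists, \eqref{eq:approx} gives $P(Y_z\ge\sigma)\le\Phi(-\sigma)$ for every $z$. For $\rho=0$ we then get $R_z\le R_0$ from \eqref{eq:onepoint}. For $0<\rho<1$, the margin $a_z$ has $\Phi(-\seff(0+))=P(Y_z\ge\sigma)$, so $\seff(0+)\ge\sigma$. By Lemma \ref{lem:eff}, $\seff\ge\sigma$ everywhere, and again $R_z\le R_0$.

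Finally, suppose that $\aloc=\infty$ at every $\sigma>0$. Taking $x=\pm1$ in dimension one shows that $P(X\ge\sigma)$ and $P(-X\ge\sigma)$ are at most $\Phi(-\sigma)$ for all $\sigma>0$. But
\[
\int_0^\infty2\sigma\big[P(X\ge\sigma)+P(-X\ge\sigma)\big]d\sigma=1=\int_0^\infty4\sigma\,\Phi(-\sigma)\,d\sigma .
\]
Both inequalities must be equalities almost everywhere, so $X$ is Gaussian. The converse was noted after Theorem \ref{thm:formula}.
\end{proof}

\section{The Satisfiability Probability for Binary Patterns}\label{sec:binary}

For $\pm1$ patterns the simplest localized instance is easy to describe. With probability $2^{-M}$ every pattern has first entry $+1$, and then $x=(1,0,\dots,0)$ is a solution for every $\sigma\le1$. This already beats the JPA at moderate density. At $\sigma=1$, where $\acrit\approx0.52$, Eq.~\eqref{eq:psi} gives $\psi_{1/15}(1)<0.253$. Hence $R_0\le\log4+\alpha\log0.253$, which is below $-\alpha\log2$ at $\alpha=2.1$. So $\aloc<2.1$.

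\begin{proof}[Proof of Theorem \ref{thm:binary}]
(i) Let $\Sigma_k=X_1+\dots+X_k$ with $k$ even. The Edgeworth expansion for lattice variables \cite[Section XVI.4]{Feller} states that
\[
P(\Sigma_k\ge2j)=\Phi\big(-(2j-1)/\sqrt k\big)+o(k^{-1/2}),
\]
uniformly in the integer $j$. For infinitely many even $k$ there is a $j$ with $0\le2j-\sigma\sqrt k\le1/2$, because $\sigma\sqrt k$ either vanishes or goes to infinity in absolute value in steps that tend to zero. For a large such $k$,
\[
p:=P(\Sigma_k/\sqrt k\ge\sigma)>\Phi(-\sigma).
\]
Testing one vector gives $\psat\ge p^M$. For Gaussian patterns the exponent is at most $R_0$ by Lemma \ref{lem:gupper}. By \eqref{eq:slope}, $R_0<\alpha\log p$ for large $\alpha$.

(ii) Write $\tau=(1+\gamma)^{-1/2}$, so that the first term of $\St_a$ is $-\frac12\log(1-\tau^2)$. At $\tau_*=(1-\sigma)/(1+\sigma)$ it equals the constant in the theorem. For $\rho>0$, the symmetry of $b_z$ gives
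\[
2\,\E\psi_\gamma(a_z)=1+\E u(|b_z|)-\E v(|b_z|),\qquad
u(B)=\psi_\gamma\Big(\frac{\sigma+B}\rho\Big),\quad v(B)=1-\psi_\gamma\Big(\frac{\sigma-B}\rho\Big).
\]
Both $u$ and $v$ decrease with $B$. For fixed $\gamma$, Eq.~\eqref{eq:psi} shows that as $t\to\infty$,
\begin{equation}\label{eq:tails}
\psi_\gamma(t)=e^{-(\tau^2+o(1))t^2/2},\qquad1-\psi_\gamma(-t)=e^{-(1+o(1))t^2/2}.
\end{equation}

For the upper bound, fix $\tau\in(\tau_*,1)$ and choose $B_1>1$ with $B_1-\sigma<\tau(B_1+\sigma)$. By \eqref{eq:tails}, $u/v\to0$ uniformly on $[0,B_1]$ as $\rho\to0$. Beyond $B_1$ we have $u\le u(B_1)=o(v(B_1))$, while Chebyshev's inequality gives $\E v(|b_z|)\ge(1-B_1^{-2})v(B_1)$. So there is a $\rho_1>0$ such that $\E u\le\E v$ for all profiles with $0<\rho\le\rho_1$. For them,
\[
R_z\le-\alpha\log2-\tfrac12\log(1-\tau^2).
\]
The same holds for $\rho=0$, by \eqref{eq:onepoint} and symmetry. For $\rho\ge\rho_1$, the probability $P(|Y_z|<\sigma/2)$ is bounded below. The expectation in \eqref{eq:action} is at most $P(Y_z\ge\sigma/2)+e^{-\sigma^2/8\gamma}$, which for a small fixed $\gamma$ is at most a constant less than $1/2$. Thus $R_z+\alpha\log2\to-\infty$ uniformly over these profiles. Let $\tau\downarrow\tau_*$.

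For the lower bound, fix $\tau\in(0,\tau_*)$, with corresponding value $\gamma_1$, and choose $\theta$ with $\tau(1+\sigma)<\theta<1-\sigma$. Take
\[
\rho^2=\frac{\theta^2}{2\log\alpha},\qquad B=\sqrt{1-\rho^2},\qquad z=(B,0,0,\dots).
\]
As $\alpha\to\infty$, we have $\alpha v(B)\le\alpha\Phi((\sigma-B)/\rho)\to0$ uniformly in $\gamma$. At $\gamma_1$, Eq.~\eqref{eq:tails} gives $\alpha u(B)\to\infty$, and $u$ increases with $\gamma$. So $\St_{a_z}(\gamma)+\alpha\log2$ tends to infinity uniformly on $\gamma\ge\gamma_1$. On $\gamma\le\gamma_1$ it is at least $-\frac12\log(1-\tau^2)-o(1)$. Let $\tau\uparrow\tau_*$.
\end{proof}

Part (ii) can be read as a version of Cover's count with a margin. For a symmetric law, $2^M\psat$ is the expected number of labelings of $M$ random points that a hyperplane through the origin realizes with margin $\sigma$. Let $0<\sigma<1$. For Gaussian points this number is exponentially small at large $\alpha$, by \eqref{eq:slope}. For points of the hypercube it stays exponentially large, and its growth factor per dimension tends to $(1+\sigma)/(2\sqrt\sigma)$.

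\section{Discussion}

We have found the exponent of $\psat$ at nonnegative margin for all independent identically distributed entries of mean zero and variance one. At positive margin the JPA is exact on an interval above capacity, so the second-order onset found in \cite{WH} is universal. The only way it can fail is through a single first-order transition, which leaves the threshold itself unchanged.

For structure detection, the error has a definite sign. Gaussian patterns have the smallest exponent, so above $\aloc$ the Gaussian formula overstates the significance of a good fit by an exponential factor. Proposition \ref{prop:upper} also gives a remedy. If only solutions with $\|x\|_\infty\le c$ are accepted, then by upper semicontinuity the exponent of a chance fit is at most $R_0+o(1)$ as $c\to0$, for each fixed law.

Two questions remain open here. At negative margin we have proved bounds and not an exact formula. Lemma \ref{lem:inv} still applies there, but the sign condition in Lemma \ref{lem:glower} can fail, and one expects replica symmetry breaking. By Theorem \ref{thm:binary}(i), even an exact Gaussian calculation would not describe binary patterns at large density. We also have not identified the optimal profile for binary patterns at finite density. It would be interesting to know whether the number of its nonzero coordinates changes as $\alpha$ grows.

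\appendix

\section{Details of Finding $\alpha_*$}\label{app:window}

This appendix proves Theorem \ref{thm:window}. Binary patterns show that $\alpha_*<\infty$. For the other claims we need a bound on $\E\psi_\gamma(a_z)$ that uses only two moments.

\subsection{A bound valid for every law}

Let $\ell=p_\gamma(\sigma)$. By \eqref{eq:p}, $p_\gamma$ is the density of $Z+\sqrt\gamma\,U$, where $U$ is independent of $Z$ with density $ue^{-u^2/2}$ on $u>0$. In particular $p_\gamma$ is log-concave. For fixed $B>0$, as $\gamma\to\infty$ and uniformly for bounded $\sigma$,
\[
\gamma\ell\to\E(\sigma-Z)_+,\qquad
\sqrt\gamma\,p_\gamma(\sigma+B\sqrt\gamma)\to Be^{-B^2/2},\qquad
\int_\sigma^{\sigma+B\sqrt\gamma}p_\gamma\to1-e^{-B^2/2}.
\]
For large $\gamma$ we therefore have $p_\gamma(\sigma+B\sqrt\gamma)>\ell$. Log-concavity then gives $p_\gamma\le\ell$ to the left of $\sigma$, and $p_\gamma\ge\ell$ on $[\sigma,\sigma+B\sqrt\gamma]$. Given $\epsilon>0$, take $B$ large. For all large $\gamma$ and all real $d$ we obtain
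\[
\psi_\gamma(\sigma)-\psi_\gamma(\sigma+d)\ge\min\Big(\ell d,\frac1{1+\epsilon}\Big)\ge\ell d-\frac{1+\epsilon}4\ell^2d^2 .
\]
For a profile with $\rho>0$, put $s=1/\rho-1$ and $d=a_z-\sigma$. Then $\E d=\sigma s$ and $\E d^2=2s+(1+\sigma^2)s^2$. So
\begin{equation}\label{eq:twomoment}
\E\psi_\gamma(a_z)\le\psi_\gamma(\sigma)-\ell\sigma s+\frac{1+\epsilon}4\ell^2\big(2s+(1+\sigma^2)s^2\big)
\end{equation}
for all large $\gamma$, uniformly over laws, profiles and bounded $\sigma\ge0$. For $\rho=0$, Cantelli's inequality and \eqref{eq:onepoint} give
\begin{equation}\label{eq:cantelli}
R_z\le-\alpha\log(1+\sigma^2).
\end{equation}

\subsection{The universal interval is not empty}\label{app:positive}

Fix $\sigma>0$ and take $\epsilon=1$. All constants here depend only on $\sigma$. For $\alpha\le\acrit$ we have $R_z\le0=R_0$, so let $\alpha>\acrit$.

Choose $\gamma=Cs$ with $C$ large. As $s\to\infty$, $\ell s$ tends to a small positive constant, so the right side of \eqref{eq:twomoment} has a limit below $1$. Meanwhile $\frac12\log(1+1/\gamma)\to0$. Hence $R_z\le-c$ for all $s\ge s_1$, and by \eqref{eq:cantelli} also for $\rho=0$. Near $\acrit$ we have $R_0>-c$, so these profiles do not help.

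For $s\le s_1$, choose $\gamma=\gamma_0(\alpha)$. As $\alpha\downarrow\acrit$ we have $\ell\to0$. So \eqref{eq:twomoment} gives $\E\psi_{\gamma_0}(a_z)\le\psi_{\gamma_0}(\sigma)$, and thus $R_z\le R_0$. This proves that $\alpha_*>\acrit$.

\subsection{Its width at small margin}

Let $\sigma\downarrow0$, with $\alpha=\acrit+t\sigma$ for a fixed $t>0$, and write $1/\gamma=u\sigma$. Put $q=4/\pi$. Expanding, with $\E Z_+=1/\sqrt{2\pi}$, $\E Z_+^2=1/2$ and $\E Z_+^4=3/2$, gives
\[
\acrit=2-q\sqrt{2\pi}\,\sigma+O(\sigma^2),\qquad
\frac{S_0(\gamma)}{\sigma^2}=-\frac{tu}4+\frac{u^2}{16}+o(1),\qquad
\ell=(1+o(1))\frac{u\sigma}{\sqrt{2\pi}},
\]
uniformly for bounded $u$ and $t$. Since $S_0$ has only one local minimum,
\begin{equation}\label{eq:small}
1/\gamma_0=(2t+o(1))\sigma,\qquad R_0=-(t^2/4+o(1))\sigma^2 .
\end{equation}

\emph{Suppose that $t<\sqrt{2\pi}$.} At $\gamma=\gamma_0$ and for bounded $s$, the last two terms of \eqref{eq:twomoment} add up to
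\[
\ell\sigma s\Big[-1+\frac{(1+\epsilon)t}{\sqrt{2\pi}}\Big(1+\frac s2\Big)+o(1)\Big].
\]
So there is an $s_0>0$, depending only on $t$, such that $R_z\le R_0$ for $s\le s_0$ and small $\sigma$.

For $s\ge s_0$, use \eqref{eq:twomoment} and $\log(1+y)\le y$ to get
\[
\frac{\St_{a_z}(\gamma)}{\sigma^2}\le-\frac u4\big(t+q\sqrt{2\pi}\,s\big)+\frac{(1+\epsilon)u^2}{16}\big(1+2qs+qs^2\big)+o(1).
\]
The error is uniform while $u(1+s)$ stays bounded. Bound the first bracket below by $t(1+qs)$ and minimize over $u$. The minimizer does keep $u(1+s)$ bounded, and we find
\[
\frac{R_z}{\sigma^2}\le-\frac{t^2}{4(1+\epsilon)}\cdot\frac{1+2qs+q^2s^2}{1+2qs+qs^2}+o(1).
\]
Because $q>1$, the last fraction is at least a constant greater than $1$ on $s\ge s_0$. For small $\epsilon$, Eq.~\eqref{eq:small} then gives $R_z<R_0$.

For $\rho=0$, Eq.~\eqref{eq:cantelli} gives $R_z\le-(2+o(1))\sigma^2$. This is below $R_0$ because $t^2/4<\pi/2<2$. So for small $\sigma$ we have $R=R_0$ at this density for every law, and Theorem \ref{thm:transition}(i) gives $\alpha_*\ge\acrit+t\sigma$.

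\emph{Suppose that $t>\sqrt{2\pi}$.} Fix $\rho<1$ close to $1$, and put $x_0=\sigma\sqrt{1-\rho^2}$. Let $X=x_0$ with probability $1/(1+x_0^2)$, and $X=-1/x_0$ otherwise. This law has mean zero and variance one. For the profile $z=(\sqrt{1-\rho^2},0,0,\dots)$, the margin $a_z$ equals $\rho\sigma$ when $X=x_0$. Hence
\[
\E\psi_\gamma(a_z)\ge\frac{\psi_\gamma(\rho\sigma)}{1+x_0^2}\qquad\text{for every }\gamma .
\]
Applying \eqref{eq:small} at margin $\rho\sigma$ gives
\[
\frac{R_z}{\sigma^2}\ge-2(1-\rho^2)-\frac14\big(t-q\sqrt{2\pi}\,(1-\rho)\big)^2+o(1).
\]
The explicit terms equal $-t^2/4+4(t/\sqrt{2\pi}-1)(1-\rho)+O((1-\rho)^2)$, which exceeds $-t^2/4$ for $\rho$ close to $1$. For small $\sigma$ this law therefore has $R>R_0$, so $\alpha_*\le\acrit+t\sigma$. This completes the proof of Theorem \ref{thm:window}.

\end{document}
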